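# A Sharp Lower Bound for the Clustering Penalty in Mixture Regression Models

Claude

*Autonomous unpublished manuscript*

We ask how large the clustering penalty of the mixture regression criterion (MRC) must be to prevent overclustering. The true model is a nondegenerate normal mixture regression with a common error variance, an intercept, and finitely many replicated design points. Each candidate is fitted by global maximum likelihood, with ratios of standard deviations bounded below by $c$. For any multiple of the penalty, we find the limiting probability that the criterion prefers to add an intercept-only component to the true model. When the truth is a single regression, the critical multiple is $(2-c^2)^2/(4-c^2)$. Thus at $c=.1$, the value originally used with the MRC, the penalty cannot be cut by even 1%. For two equally weighted parallel regressions, the critical multiple can exceed 1. If they are four standard deviations apart and $c=.1$, the unmodified MRC prefers three components to two with limiting probability about .11. The same holds for the entropy form of the integrated completed likelihood criterion.

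KEY WORDS: Cluster analysis; Extreme values; Integrated completed likelihood; Minimal penalty; Mixture models; Model selection.

## 1. INTRODUCTION

An analyst who segments a population by mixture regression can err by merging distinct groups or by reporting a group that does not exist. Naik, Shi, and Tsai (2007) addressed the second error with the mixture regression criterion (MRC), which adds a clustering penalty to a componentwise corrected Akaike criterion. In their simulations, the criterion overclustered without this penalty and almost never did so with it. However, the penalty grows in proportion to the sample size, so it merges moderately separated components even in very large samples. It is therefore natural to ask how much of it is needed.

Existing theory does not answer this question. The efficiency theorem of Naik et al. takes the behavior of surplus components as an assumption. Keribin (2000) and Nguyen and Nguyen (2025) proved order consistency for penalized observed-data likelihoods on compact parameter sets. The closest work is that of Baudry (2015) on the integrated completed likelihood (ICL) of Biernacki, Celeux, and Govaert (2000). He replaced the maximum likelihood estimator by a classification-based one and required bounded means and weights bounded away from 0. A separate literature, starting with Hartigan (1985), shows that the likelihood ratio diverges when means are unrestricted, because an extra component can exploit chance fluctuations in the tails. Bickel and Chernoff (1993), Liu and Shao (2004), and Azaïs, Gassiat, and Mercadier (2006) analyzed this effect for a normal population with known variance.

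We show that these tail components determine the required penalty, and we compute it. The answer depends on the variance constraint and on the information lost because the labels are unobserved. For a single true regression, the published penalty is the smallest one that works for every constraint. For two overlapping regressions, it can be too small. Our proofs build on the Gaussian approximation idea of Bickel and Chernoff and on the scale-space field of Siegmund and Worsley (1995).

Section 2 gives the setting and the theorem, Section 3 applies the theorem to one and two components, and Section 4 lists open questions. The appendixes contain the main proofs.

## 2. CRITICAL SIZE OF THE CLUSTERING PENALTY

### 2.1 Model Structure

We observe $n_i$ independent responses at each of the fixed points $\mathbf x_1,\dots,\mathbf x_d\in\mathbb R^p$, with $n=\sum n_i$. The responses at $\mathbf x_i$ form *cell* $i$ and have density

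$$f_i^0(y)=\sum_{k=1}^{K^0}\alpha_k^0\,\varphi(y-\mu_{ik}),\qquad \mu_{ik}=\mathbf x_i'\boldsymbol\beta_k^0,$$

where $\varphi$ is the standard normal density, $K^0\ge1$, and $\alpha_k^0>0$. The common error variance is unknown to the analyst; by equivariance, we set it to 1.

*Assumption 1.* The $\mathbf x_i$ span $\mathbb R^p$ and have first coordinate 1, and $n_i/n\to\pi_i>0$.

*Assumption 2.* The $dK^0$ numbers $\mu_{ik}$ are distinct, and all true coefficients other than the intercepts are nonzero.

*Assumption 3.* If $\mathbf x_i'\boldsymbol\beta\in\{\mu_{i1},\dots,\mu_{iK^0}\}$ for every $i$, then $\boldsymbol\beta$ is one of the $\boldsymbol\beta_k^0$.

Assumption 3 holds if $d>K^0(p-1)$ and every $p$ design points are linearly independent. The case $p=d=1$ is the univariate normal mixture.

Let $\xi^0$ be the model with $K^0$ components, each using all $p$ variables. An *overclustered* model adds a fixed number $r\ge1$ of components, each using a set of variables that includes the intercept. Let $\xi^1$ be the model that adds one intercept-only component. When $p=1$, it is the ordinary model with $K^0+1$ components.

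### 2.2 Model Estimation

Each model is fitted by a global maximizer of the likelihood subject to Hathaway's (1985) constraint $\min_{k,l}\sigma_k/\sigma_l\ge c$, where $c\in(0,1]$ is fixed. The posterior probabilities of component $k$ then sum to $\hat n_k=n\hat\alpha_k$. With $p_k$ variables in that component, define

$$\mathrm{MRC}_\lambda=\sum_k\hat n_k\log\hat\sigma_k^2+\sum_k\frac{\hat n_k(\hat n_k+p_k)}{\hat n_k-p_k-2}-2\lambda\sum_k\hat n_k\log\hat\alpha_k. \tag{1}$$

The MRC has $\lambda=1$, and Naik et al. (2007) computed it with $c=.1$.

### 2.3 Location of the Surplus Components

Let $U$ and $V$ be independent and uniform on $[0,1]$ and $[V_-,V_+]$, where

$$V_-=\{\max(2c^2-1,0)\}^{1/2},\qquad V_+=(2/c^2-1)^{1/2}.$$

When $c=1$, we have $V=1$. Put

$$\Gamma=\frac{2V^2}{1+V^2},\qquad \Lambda=\frac{\Gamma^2U^2}{2+\Gamma U^2},\qquad \lambda_c=\frac{(2-c^2)^2}{4-c^2}.$$

Then $\Lambda$ has a continuous distribution with support $[0,\lambda_c]$. Throughout, $T=(2\log n)^{1/2}$.

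*Proposition.* Let Assumptions 1–3 hold, and fit an overclustered model. With probability tending to 1, $K^0$ of the fitted components have parameters within $O(n^{-1/2}\log T)$ of the true ones. Each remaining component $l$ has $\gamma_l=2-\hat\sigma_l^2\in(0,\,2-c^2+o(1)]$ and, for some $U_l\in(0,1)$,

$$\max_i|\mathbf x_i'\hat{\boldsymbol\beta}_l|=\frac{\gamma_lU_lT}{2}+O(1),\qquad 2\log\frac1{\hat\alpha_l}=\frac{(2+\gamma_lU_l^2)T^2}{4}+O(\log T). \tag{2}$$

In particular, $\hat n_l\ge n^{c^2/4-o(1)}$. For $\xi^1$, the pair $(U_l,\gamma_l)$ and the sign of the surplus intercept converge jointly in distribution to $(U,\Gamma)$ and an independent fair sign.

A surplus component with weight $\alpha$ and distant mean $t$ costs about $2\lambda n\alpha\log(1/\alpha)$ in (1). It also takes large residuals away from the other components, which changes the first term by a multiple of $n\alpha t^2$. By (2), the two effects have the same order.

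### 2.4 Limiting Probability of Overclustering

Let $\vartheta$ collect the free weights, coefficients, and log variances of $\xi^0$; there is a single log variance when $c=1$. Let $\mathcal I$ be the limiting Fisher information per observation. It is positive definite because the design spans $\mathbb R^p$ and distinct normal densities are linearly independent over the polynomials. Let $\mathbf e_k$ be the coordinate vector of $\log\sigma_k^2$, and define

$$\Psi(\vartheta)=\sum_k\alpha_k(\log\sigma_k^2-2\lambda\log\alpha_k),\qquad J_k=\tfrac12\nabla\Psi(\vartheta^0)'\,\mathcal I^{-1}\mathbf e_k.$$

Let $k_+(i)$ and $k_-(i)$ index the largest and smallest true means in cell $i$, and put $J_\pm=\sum_i\pi_iJ_{k_\pm(i)}$.

*Theorem.* Let Assumptions 1–3 hold, let the models be fitted as in Section 2.2, and fix $\lambda>0$.

(a) As $n\to\infty$,

$$P\{\mathrm{MRC}_\lambda(\xi^1)<\mathrm{MRC}_\lambda(\xi^0)\}\to\tfrac12P(J_+\Lambda>\lambda)+\tfrac12P(J_-\Lambda>\lambda).$$

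(b) If $\lambda>\lambda_c\max_kJ_k$, then $P\{\mathrm{MRC}_\lambda(\xi)>\mathrm{MRC}_\lambda(\xi^0)\}\to1$ for every overclustered model $\xi$.

Both conclusions persist if any model-dependent term of order $O_p(n^\delta)$, $\delta<c^2/4$, is added to (1).

The proposition is proved in Appendixes A and B, and the theorem in Appendix C.

*Remark 1.* The entropy form of the ICL (McLachlan and Peel 2000) is $-2\log\hat L-2\sum\hat\tau\log\hat\tau$ plus a dimension penalty of order $\log n$. Here $\hat L$ is the maximized likelihood and the $\hat\tau$ are the posterior probabilities. A common rescaling of the variances preserves the constraint, so the $\hat\tau$-weighted squared standardized residuals sum to $n$. Hence the ICL equals $\mathrm{MRC}_1+n\log2\pi+O_p(\log n)$ on our models, and the theorem with $\lambda=1$ applies to it.

*Remark 2.* Assumption 3 of Naik et al. (2007) requires $\hat\sigma_k/\hat\alpha_k$ to be bounded in every candidate model. By the proposition, this ratio diverges for surplus components. Their efficiency theorem therefore does not cover the fits studied here.

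*Remark 3.* The theorem concerns the global maximum, which a single run of the EM algorithm need not find. Moreover, the tail components win by a log-likelihood margin of order only $\log\log n$, so convergence may be very slow. We make no claim about error rates in small samples.

## 3. APPLICATIONS

We call $\lambda^*$ *critical* if two statements hold. For $\lambda>\lambda^*$, every overclustered model loses to $\xi^0$ with probability tending to 1. For $0<\lambda<\lambda^*$, some overclustered model beats $\xi^0$ with positive limiting probability.

### 3.1 A Single Regression

When $K^0=1$, we have $\Psi=\log\sigma^2$ and $J_1=1$. The theorem gives the following result.

*Corollary 1.* Under the conditions of the theorem with $K^0=1$, the critical coefficient is $\lambda_c$.

Because $\lambda_c\uparrow1$ as $c\downarrow0$, the value $\lambda=1$ is the smallest that protects a single regression for every $c$. At $c=.1$, we have $\lambda_c\approx.9925$. If equal variances are imposed, then $\lambda_c=1/3$, and for $\lambda<1/3$ the limit in part (a) is $1-\{2\lambda/(1-\lambda)\}^{1/2}$.

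### 3.2 Two Parallel Regressions

Let $K^0=2$, with equal weights, equal slopes, and intercepts $\Delta>0$ standard deviations apart. These equalities are not imposed in fitting.

*Corollary 2.* Under the conditions of the theorem, the critical coefficient for this model is $J\lambda_c$ and the limit in part (a) is $P(J\Lambda>\lambda)$, where

$$J=\frac{1-m_\Delta}{1-m_\Delta-\Delta^2m_\Delta/2}>1,\qquad m_\Delta=e^{-\Delta^2/8}\int y^2\varphi(y)\operatorname{sech}(\Delta y/2)\,dy.$$

*Proof.* After the covariates are centered, the slope scores are orthogonal to all other scores. Reflection about the midline, with the labels exchanged, splits the remaining scores into orthogonal even and odd sets. The even parameters are the half-distance $h=\Delta/2$ and the average log variance, and $\nabla\Psi(\vartheta^0)$ is the gradient of the latter. Thus $J_1=J_2$ is half of its asymptotic variance.

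Measure $y$ from the midline and let $\varsigma=\pm1$ be the label. The complete-data scores of the even parameters are $\varsigma y-h$ and $\{(y-\varsigma h)^2-1\}/2$, and $\operatorname{var}(\varsigma\mid y)=\operatorname{sech}^2(hy)$. Subtracting their expected conditional covariance from their covariance gives the information matrix

$$\operatorname{diag}(1,1/2)-m_\Delta(1,-h)'(1,-h).$$

Inverting this matrix gives $J$. ∎

Hence, for every $\Delta$, the published penalty is too small once $c$ is small enough. At $\Delta=4$, the range $1/2\le|y|\le1$ alone gives $m_\Delta>.002$, so $J>1.016>1/\lambda_{.1}$. Table 1 gives values obtained by numerical integration.

*Table 1. Two Parallel Regressions With c = .1*

| $\Delta$ | $J$ | Critical coefficient | Limiting probability that the MRC prefers $\xi^1$ to $\xi^0$ |
|---|---|---|---|
| 3.5 | 1.390 | 1.38 | .18 |
| 4 | 1.215 | 1.21 | .11 |
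| 5 | 1.061 | 1.05 | .02 |

For these data, $\mathrm{MRC}_\lambda/n-1$ tends to $\log(1+\Delta^2/4)$ for a single regression and to $2\lambda\log2$ for $\xi^0$. The criterion therefore prefers the single regression to $\xi^0$ when

$$\Delta^2<4(4^\lambda-1), \tag{3}$$

and prefers $\xi^0$ when the inequality is reversed. For $\lambda=1$ the boundary is $\Delta\approx3.46$, so the MRC resolves the two groups in every row of Table 1. Lowering $\lambda$ to $\lambda_{.1}$ moves the boundary only to 3.44.

### 3.3 Coefficients That Depend on the Sample Size

*Corollary 3.* Let $p=1$, and fit $1,\dots,\bar K$ components as in Section 2.2, with $\bar K\ge2$ fixed. No deterministic sequence $\lambda_n\ge0$ makes (1) consistent for the number of components under all common-variance normal mixtures with $K^0\le2$.

*Proof.* Suppose that $\lambda_n\to0$, and take $K^0=1$. Then $\mathrm{MRC}_\lambda(\xi^1)-\mathrm{MRC}_\lambda(\xi^0)$ is nondecreasing in $\lambda$. By part (a), the lower limit of the overclustering probability is at least $P(\Lambda>\lambda)$ for every $\lambda>0$, and so equals 1. Otherwise, $\lambda_n\ge\lambda>0$ along a subsequence, and selection fails for any $\Delta$ satisfying (3). ∎

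## 4. CONCLUDING REMARKS

In the setting studied here, the clustering penalty has almost no slack when $c$ is small. It can be insufficient for overlapping components, because their fitted variances respond more strongly to the removal of outlying observations.

Three questions remain open. First, for $p>1$ our exact probability concerns an intercept-only surplus component; when every component must use all variables, we have only part (b). Second, continuous designs and unequal true variances change the geometry of the tails and may change the constants. Third, the corresponding thresholds for mixture quasi-likelihood and mixture autoregressive models are unknown.

## APPENDIX A: APPROXIMATION OF THE LOG-LIKELIHOOD

Put $b=\log T$ and $K=K^0+r$. The positive constants $C$ and $\eta$ may change from line to line. Statements hold on events with probability tending to 1, and $O_p$ and $o_p$ are uniform over the mixtures considered. A quantity is *negligible* if it is $O_p(T^{-h})$ for every $h$. Let $\nu_i=n_if_i^0$, and let $N_i$ be the counting measure of the responses in cell $i$. Integrals without a cell index are summed over cells. All responses lie in $[-2T,2T]$.

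By the Glivenko–Cantelli theorem, at least half of the responses are farther than $\eta$ from any $K$ given means per cell. The average log-likelihood is therefore at most $-\log(c\sigma_{\max})-\eta^2/(4\sigma_{\max}^2)$. Comparison with the truth confines the fitted standard deviations to a fixed interval $[s_0,1/s_0]$, and we take $s_0<c$. The maximum is attained, because the cell means that stay bounded along a maximizing sequence have limits that are realized by finite coefficients.

Let $f$ be any $K$-component mixture with standard deviations in this interval and component densities $g_{li}$. For $0\le\theta\le1$, put $q=\theta(f/f^0-1)$, and let $\alpha_l$ denote $\theta$ times the weight of component $l$. With $\psi(x)=\min(|x|,x^2)$, define

$$\mathcal L(q)=\int\log(1+q)\,dN,\qquad S(q)=\int\psi(q)\,\nu.$$

Distances between components refer to $(\boldsymbol\beta,\sigma)$.

*Lemma A.1.* The components of $f$ can be divided into *central* ones, each attached to a true component within a small fixed distance, and *outer* ones, which are a fixed positive distance from all true components, so that the following holds. Write

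$$q=q^{\rm c}+q^{\rm o},\qquad q^{\rm o}=\sum_{l\text{ outer}}q^l,\qquad q_i^l=\alpha_lg_{li}/f_i^0.$$

Let $D$ be the largest absolute derivative at 0, of orders $0,\dots,m$, of the functions

$$H_{ik}(y)=\sum_{l\text{ attached to }k}\frac{\alpha_lg_{li}(y)}{\varphi(y-\mu_{ik})}-\theta\alpha_k^0,$$

where $m\ge2$ depends only on $K$. Then

$$|q^{\rm c}|+|(q^{\rm c})'|\le CDe^{y^2/100},\qquad D+\sum_{l\text{ outer}}\alpha_l\le C\int|q|f^0. \tag{A.1}$$

*Proof.* By homogeneity, take $\theta=1$. Consider $H=\sum_{l\le L}P_le^{Q_l}$, where the $P_l$ are polynomials of degree at most $h$ and the $Q_l$ are quadratics whose coefficients are bounded by a small $\epsilon$. There are $m$ and $C$, depending only on $(L,h)$, such that for complex $y$,

$$|H(y)|\le C\max_{j\le m}|H^{(j)}(0)|\,(1+|y|)^me^{C\epsilon|y|^2}. \tag{A.2}$$

This follows from the classical induction for exponential polynomials. The function $(He^{-Q_L})^{(h+1)}$ has the same form with $L-1$ terms, and its derivatives at 0 are bounded by finitely many of those of $H$. Taylor's formula with integral remainder then recovers $H$.

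Now $q_i^{\rm c}=\sum_kH_{ik}\,\varphi(\cdot-\mu_{ik})/f_i^0$, and the factors multiplying $H_{ik}$ are bounded with bounded derivatives. So (A.2) and Cauchy's estimate give the first bound in (A.1), provided that central components are within a small distance $\epsilon_0$ of the truth.

We next claim that for each $\epsilon\le\epsilon_0$ there is an $\epsilon'<\epsilon$ for which the second bound holds whenever central components are within $\epsilon'$ and outer components are at least $\epsilon$ away. If not, take counterexamples with $\epsilon'\to0$ and $C\to\infty$, and divide $f-f^0$ by $D+\sum_{\rm outer}\alpha_l$. By (A.2) and Montel's theorem, along a subsequence the normalized $H_{ik}$ converge to entire functions of polynomial growth, that is, to polynomials $P_{ik}$. The normalized outer weights converge to $a_l\ge0$, and

$$\sum_kP_{ik}\,\varphi(\cdot-\mu_{ik})+\sum_la_lg_{li}=0\quad\text{for every }i.$$

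Here $g_{li}$ is the limiting normal density, or 0 if its mean diverges. Since $\int(f_i-f_i^0)=0$, dominated convergence shows that $a_l=0$ whenever a mean diverges. Otherwise, by Assumption 3, $g_{li}$ differs from all the true densities in some cell. Linear independence over the polynomials and the nonnegativity of the $a_l$ again give $a_l=0$. Then all $P_{ik}$ vanish, which contradicts the normalization.

Iterating the claim gives $\epsilon_0>\dots>\epsilon_{K+1}$. One of the $K+1$ ranges $[\epsilon_{j+1},\epsilon_j)$ contains no component's distance from the truth, and we divide the components there. ∎

We have $\int|q|\nu\le S+(nS)^{1/2}$ and $\psi(x+x')\le4\{\psi(x)+\psi(x')\}$. Hence, for $S(q)\le n$, (A.1) yields

$$nD^2+\int\psi(q^{\rm o})\,\nu\le CS(q). \tag{A.3}$$

Let $\mu_i^\pm=\mu_{ik_\pm(i)}$ and $R_i=\{y:\nu_i(y)\ge Te^{\sqrt b}\}$. For large $n$, this is an interval with endpoints $\mu_i^\pm\pm\{T-o(1)\}$, and $\int_{R^c}\nu\le Ce^{\sqrt b}$. Put $v=q\sqrt\nu\,1_R$, define $v^{\rm c}$ and $v^l$ likewise, and let $\|\cdot\|$ be the Lebesgue $L^2$ norm.

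*Lemma A.2.* On a suitable probability space, there are independent white noises $W_i$ such that, uniformly over $S(q)=O(b^{3/2})$,

$$\mathcal L(q)=\langle v,W\rangle-\tfrac12\|v\|^2+\mathcal E(q)+o_p(1),\qquad \mathcal E(q)\le O_p(\sqrt b)-\eta\int_{R^c}\psi(q^{\rm o})\,\nu.$$

If $\int_{R^c}q^{\rm o}\nu$ is negligible, then $\mathcal E(q)=o_p(1)$. Moreover, $\langle v^{\rm c},W\rangle=O_p(\sqrt n\,D)$.

*Proof.* If the mean of $g_{li}$ exceeds a large multiple of $T$ in absolute value, then $q_i^l$ and its derivative are $O(n^{-2})$ on $[-3T,3T]$. We discard such terms on that interval, here and in Appendix B, at a cost of $o_p(1)$. The remaining $q_i^l$ and the $\nu_i$ have logarithmic derivatives $O(T)$ there. By (A.3), $\psi(q^{\rm o})\nu\le CTb^{3/2}$ on $[-2T,2T]$. Thus $\bar q=q^{\rm o}+CDe^{y^2/100}$ satisfies, on $R$,

$$|q|\le\bar q\le e^{-\sqrt b/3},\qquad |q'|\le CT\bar q,\qquad \bar q^2\nu\le CTb^{3/2},\qquad \int_R\bar q^2\nu\le Cb^{3/2}. \tag{A.4}$$

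Let $F_i$ be the true distribution function and $M_i=n_i\min(F_i,1-F_i)$. The weighted approximation of Csörgő, Csörgő, Horváth, and Mason (1986), with exponent $1/6$, provides Brownian bridges $\mathbb B_i$ such that, uniformly on $\{M_i\ge1\}$,

$$N_i(-\infty,y]-n_iF_i(y)=\sqrt{n_i}\,\mathbb B_i\{F_i(y)\}+O_p\{M_i(y)^{1/3}\}.$$

In particular, the left side is $O_p(M_i^{2/3})$. For $|y|\ge T/2$ in $R$ we have $M\asymp\nu/T$, whereas for $|y|\le T/2$ we have $M\le C\nu$ and $\nu\ge\sqrt n$. Consequently,

$$M^{2/3}\le Ce^{-\sqrt b/3}\,\nu/T\ \text{ on }R,\qquad \int_RT^2M^{2/3}/\nu\le Ce^{-\sqrt b/3}. \tag{A.5}$$

Write $\mathbb B_i\{F_i(y)\}=\int_{-\infty}^y(f_i^0)^{1/2}dW_i-\zeta_iF_i(y)$, where $\zeta_i$ is standard normal. Integration by parts and the Cauchy–Schwarz inequality, with (A.4) and (A.5), give

$$\int_Rq\,(dN-\nu)=\langle v,W\rangle-\sum_i\frac{\zeta_i}{\sqrt{n_i}}\int_{R_i}q_i\nu_i+o_p(1),\qquad \int_Rq^2dN=\|v\|^2+o_p(1).$$

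The sum is $o_p(1)$, because $\int q_i\nu_i=0$ and $\int_{R^c}|q|\nu\le S+(CSe^{\sqrt b})^{1/2}$. The cubic term in the expansion of $\log(1+q)$ on $R$ is $o_p(1)$ by (A.4).

There are $O_p(e^{\sqrt b})$ responses outside $R$, and $|q^{\rm c}|\le n^{-1/4}$ at each. Also $\int_{R^c}|q^{\rm c}|\nu=o(1)$. The expansion therefore holds with

$$\mathcal E(q)=\int_{R^c}h\,dN-\int_{R^c}q^{\rm o}\nu,\qquad h=\log(1+q^{\rm o}).$$

With probability tending to 1, no response falls where $\nu<Te^{-\sqrt b}$. Cut the rest of $R^c$ into $O(\sqrt b)$ intervals $I$ with lengths of order $1/T$. Let $\zeta_I$ be the supremum of $|N(I')-\int_{I'}\nu|/(\int_I\nu)^{1/2}$ over subintervals $I'$. The maximal inequality for the empirical process gives $E\zeta_I^2\le C$, and integration by parts gives

$$\int_Ih\,(dN-\nu)\le C\zeta_I\Big(\int_Ih^2\nu\Big)^{1/2}.$$

Since $q^{\rm o}-h\ge h^2/4+\eta\psi(q^{\rm o})$, the interval contributes at most $C\zeta_I^2-\eta\int_I\psi(q^{\rm o})\nu$. Summation proves the bound on $\mathcal E$.

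At each response outside $R$ we have $q^{\rm o}\le Ce^{\sqrt b}\int_{R^c}q^{\rm o}\nu$, which proves the next assertion. The last follows by integration by parts from

$$|v^{\rm c}|+|(v^{\rm c})'|\le C\sqrt n\,De^{-y^2/5}\quad\text{on }R. \tag{A.6}$$

∎

## APPENDIX B: PROOF OF THE PROPOSITION

Split each $R_i$ at 0 into two *halves*, and call the restriction of $v^l$ to a half a *piece*. On the half with sign $\pm$, use the outward coordinate $u=\pm(y-\mu_i^\pm)$. For an outer component $(\alpha,\boldsymbol\beta,s)$, put

$$t=\pm(\mathbf x_i'\boldsymbol\beta-\mu_i^\pm),\qquad \gamma=2-s^2,\qquad \rho=\{\alpha^0_{k_\pm(i)}\varphi(u)/f_i^0\}^{1/2}.$$

The function $\rho$ is at most 1 everywhere and is bounded below on the half. Both $1-\rho$ and $\rho'$ decay exponentially as $u\to\infty$. Each piece equals $\rho e^Q$ for a polynomial $Q$ of degree at most 2. When $\gamma>0$, completing the square gives, on the whole line,

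$$q_i^l\sqrt{\nu_i}=a\rho\,\kappa_{z,w},\qquad \kappa_{z,w}(u)=(\pi w^2)^{-1/4}e^{-(u-z)^2/(2w^2)}, \tag{B.1}$$

where

$$w^2=\frac{2s^2}\gamma,\qquad z=\frac{2t}\gamma,\qquad a\asymp\alpha\sqrt{nw}\,e^{t^2/(2\gamma)},\qquad \frac{t^2}{2\gamma}=\frac{s^2z^2}{4w^2}. \tag{B.2}$$

Note that $w\ge s_0$. Call the piece *regular* if $\gamma>0$ and $wb^2\le z\le T-wb^2$. Extend the noise on each half independently to the whole line, and set $Z(z,w)=\langle\kappa_{z,w},W\rangle$. This defines $2d$ independent smooth Gaussian fields with unit variance.

*Lemma B.1.* Let $S(q)=O(b^{3/2})$. A regular piece has $a=O(b^{3/4})$. Up to negligible errors, it has squared norm $a^2$ and noise term $aZ(z,w)$, and it is orthogonal to $v^{\rm c}$. The noise term of any other piece is $O_p\{(\log b)^{1/2}\}$ times its norm.

*Proof.* For a regular piece, $\kappa_{z,w}$ and its derivative have negligible tails beyond $|u-z|=wb^2/2$. Inside that range, $1-\rho$, $\rho'$, and the bound (A.6) are negligible. Integration by parts and (A.4) give the assertions.

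For the other pieces we use the following bound. Simultaneously for all $\omega\ge1/T$ and all intervals $I$ of length at most $\omega$ within distance $Cb^2\omega$ of an endpoint of the half,

$$\Big|\int_I\rho\,dW\Big|=O_p\{(\omega\log b)^{1/2}\}. \tag{B.3}$$

This follows from Lévy's maximal inequality and a union bound over $O(b)$ dyadic lengths and $O(b^2)$ windows of each length.

If $Q$ has an interior maximum, set $\omega=\min(w,T)$. Since the piece is not regular, the maximum is within $Cb^2\omega$ of an endpoint. Otherwise, split the piece into at most two parts on which $Q$ is monotone with its maximum at an endpoint. For each part, let $\omega$ be the larger of $1/T$ and the length over which $Q$ is within 1 of its maximum.

In either case, write $Q_*$ for the maximum. Because $Q$ is quadratic, $\{Q\ge Q_*-x\}$ is an interval of length at most $C(1+x)\omega$. Because $|Q'|\le CT$, the quantity $e^{2Q_*}\omega$ is at most a constant times the squared norm of the piece. Integrating (B.3) over these level sets against $e^{Q_*-x}dx$ completes the proof. ∎

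The law of $Z$ is invariant under translations of $z$ and common dilations of $(z,w)$. Hence its supremum has the same law on all boxes

$$\{2^j\le w/s_0\le2^{j+1},\ \ m2^j\le z\le(m+1)2^j\}.$$

By the Borell–TIS inequality (Adler and Taylor 2007), $E\exp\{(1-\epsilon)\sup_{\rm box}Z^2/2\}<\infty$ for every $\epsilon>0$. Consider $O(T^h)$ tuples of boxes, where the boxes in each tuple belong to different fields. Markov's inequality and a union bound give

$$\max_{\rm tuples}\ \sum\tfrac12\sup_{\rm box}Z^2\le\{h+o_p(1)\}b. \tag{B.4}$$

The regular region meets $O(T)$ boxes. Its part with $t<T^{1/4}$ has $z\le CT^{1/4}w^2$, and so meets at most $C\sum_j\min(T^{1/4}2^j,T2^{-j})=O(T^{5/8})$ boxes.

*Step 1: Localization.* If $S(q)=b^{3/2}$, then Lemmas A.2 and B.1 and (B.4) give $\langle v,W\rangle=O_p(b^{5/4})$. Also,

$$S(q)\le\|v\|^2+4\int_{R^c}\psi(q^{\rm o})\nu+o(1).$$

Thus $\mathcal L(q)\le O_p(b^{5/4})-\eta b^{3/2}<0$. For the fitted $\hat q=\hat f/f^0-1$, concavity gives $\mathcal L(\theta\hat q)\ge0$ for all $\theta\in[0,1]$. Therefore $S(\hat q)<b^{3/2}$, and $D=O(b/\sqrt n)$ by (A.3). Each true component must then have a central component attached to it, so at most $r$ components are outer.

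*Step 2: All surplus components are outer.* Pieces are nonnegative, so Lemma B.1 gives $\|v\|^2\ge\sum_{\rm regular}a^2-o(1)$. Hence

$$\mathcal L(\hat q)\le\sum_{\rm regular}\{aZ(z,w)-a^2/2\}+o_p(b). \tag{B.5}$$

Call a regular piece *active* if $a\ge1$. The other regular pieces contribute $O_p(\sqrt b)$. Two active pieces of one component share $s$ and $w$. By (B.2), their centers satisfy $|z^2-z'^2|\le Cw^2\log b$, and hence $|z-z'|\le w$. By (B.4), one component therefore contributes at most $\{1+o_p(1)\}b$ to (B.5). It contributes at most $\{5/8+o_p(1)\}b$ unless it has an active piece with $t\ge T^{1/4}$.

We now construct a matching lower bound. There are two *leading* halves: the right half with the smallest $\mu_i^+$ and the left half with the largest $\mu_i^-$. Call an intercept-only component *simple* if its piece on a leading half is regular, with $t\ge T^{1/4}$ and $a=O(b^{3/4})$.

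For such a component, Assumption 2 makes $t$ smaller by a fixed positive amount in every other cell on the same side. By (B.1) and (B.2), $q^l\sqrt\nu$ then has negligible norm outside the leading half, and $\sqrt n\,\alpha$ is negligible. By the Cauchy–Schwarz inequality, so is $\int_{R^c}q^l\nu$.

Choose $r$ intervals in $[T/4,3T/4]$ whose lengths and mutual distances have order $T$. The stationary process $Z(\cdot,\sqrt2)$ has maximum $\{1+o_p(1)\}\sqrt{2b}$ on each (Leadbetter, Lindgren, and Rootzén 1983, chap. 8). At each maximizer place a simple component with $s=1$ and $a=Z$, and give the remaining weight to $f^0$. This mixture is feasible, and Lemma A.2 gives $\mathcal L=\{r+o_p(1)\}b$.

It follows that the fit has exactly $r$ outer components, each having an active piece with $t\ge T^{1/4}$. Exactly one central component is attached to each true one. Its parameters are within $O(D)$ of the truth, because $\log(H_{ik}+\alpha_k^0)$ is a quadratic whose coefficients determine them smoothly. By Assumption 2, the central components use all variables. The same argument with $r=0$ locates the fit of $\xi^0$.

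*Step 3: Proof of (2).* Fix an outer component and an active piece, in cell $i$, with $t\ge T^{1/4}$. Let $G$ be the value of $n_i\alpha g_{li}$ at $u=z$. At that point, (B.1) gives $G^2/\nu_i\ge\eta/T$, and regularity gives $\nu_i\ge e^{\eta Tb^2}$. Hence $G\ge e^T$.

Suppose that another half, in cell $i'$, has $t'\ge t+\epsilon$ for a fixed $\epsilon>0$. In its outward coordinate, consider the interval of length $1/T$ starting at $z+t'-t$. There $n_{i'}\alpha g_{li'}\ge\eta G$ and $\nu_{i'}\le Ce^{-\epsilon z}\nu_i(z)$. Thus

$$\int\psi(q^l)\,\nu\ge\eta T^{-1}\min(G,\ e^{\epsilon z}/T).$$

This contradicts (A.3), since $z\ge t\ge T^{1/4}$. So $t'\le t+o(1)$ on every half.

With $U_l=z/T$, we obtain the first part of (2). The second part follows from (B.2), because $1\le a\le Cb$ and $s_0\le w\le T$. The constraint gives $s\ge c-o(1)$, which is the bound on $\gamma_l$.

*Step 4: The limit distribution.* For $\xi^1$, Step 3 forces the active piece to lie on a leading half, so the outer component is simple. By Lemmas A.2 and B.1,

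$$\mathcal L(\hat q)=\langle v^{\rm c},W\rangle-\tfrac12\|v^{\rm c}\|^2+\hat aZ(\hat z,\hat w)-\tfrac12\hat a^2+o_p(1).$$

Replace this component by any other feasible simple one with $a=Z(z,w)>0$, and rescale the central weights. The terms involving $v^{\rm c}$ change negligibly. Thus $Z(\hat z,\hat w)$ is within $o_p(b^{-1/2})$ of the maximum of the two leading fields over feasible simple components.

Let $c<1$, and use the coordinates $(z/T,\sqrt2/w)$. The feasible region converges to $[0,1]\times[V_-,V_+]$, and $w^{-2}dz\,dw$ is $T/\sqrt2$ times Lebesgue measure. For a fixed compact rectangle $B$ in the $(z,w)$ half-plane,

$$P\Big(\sup_BZ>x\Big)\sim C_0\,xe^{-x^2/2}\int_Bw^{-2}dz\,dw\qquad(x\to\infty), \tag{B.6}$$

where $C_0>0$ is a constant (Siegmund and Worsley 1995; Adler and Taylor 2007, chap. 14). Let $x_T(y)$ be the large root of $C_0Txe^{-x^2/2}/\sqrt2=e^{-y}$.

For each leading field, take finitely many disjoint closed rectangles in the interior of the limiting region, and list them all as $B_j$. We claim that

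$$P\Big\{\sup_{B_j}Z\le x_T(y_j)\text{ for all }j\Big\}\to\exp\Big(-\sum_j|B_j|e^{-y_j}\Big). \tag{B.7}$$

Cut the rectangles into blocks of unit length in $z$. By (B.6), each exceedance probability has order $1/T$, and their sum tends to $\sum|B_j|e^{-y_j}$. Two touching blocks have joint exceedance probability $o(1/T)$, because (B.6) is additive in $B$. For any other pair, correlations are at most $1-\eta$, and the Borell–TIS inequality applied to the sum of the two field values gives $O(T^{-1-\eta})$.

Truncating the kernels at distance $b$ makes blocks more than $2b$ apart independent. It changes $Z$ by at most $e^{-\eta b^2}$, except on an event of negligible probability. For locally dependent events, the error of the Poisson approximation is at most a constant times the sum, over neighboring pairs, of the joint and product probabilities (Arratia, Goldstein, and Gordon 1989, thm. 1). Here that sum is $o(1)+O(bT^{-\eta})$, which proves (B.7).

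The rest of the feasible region is covered by rectangles of small total area and a strip $\sqrt2/w\le\epsilon$, which meets $O(\epsilon T)$ boxes. By (B.6) and invariance, its probability of exceeding $x_T(y)$ is arbitrarily small when the $B_j$ nearly exhaust the region.

The limits in (B.7) are independent Gumbel variables. They have no ties, and the $j$th is the largest with probability proportional to $|B_j|$. An error of $o_p(b^{-1/2})$ in $x$ is an error of $o_p(1)$ in $y$. Hence the side and $(\hat z/T,\sqrt2/\hat w)$ converge to a fair sign and an independent copy of $(U,V)$.

When $c=1$, we have $\hat w=\sqrt2+O(b/\sqrt n)$, and replacing it by $\sqrt2$ changes $Z$ negligibly. The same argument then applies with (B.6) replaced by its version for intervals, $P(\sup_BZ>x)\sim C_0'|B|e^{-x^2/2}$. Finally, $\sqrt2/w=V$ is equivalent to $\gamma=2V^2/(1+V^2)$. ∎

## APPENDIX C: PROOF OF THE THEOREM

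Write the overclustered fit as $\hat f=(1-A)f_{\tilde\vartheta}+\sum_l\alpha_lg_l$, where $l$ runs over the outer components and $A=\sum_l\alpha_l$. Let $\hat\vartheta$ be the fit of $\xi^0$. Both $\tilde\vartheta$ and $\hat\vartheta$ are within $O(b/\sqrt n)$ of $\vartheta^0$. Let $\dot\ell$ be the score of $\xi^0$, and put $\tau_l=\alpha_lg_l/\hat f$.

Stationarity in the weights gives $\int\tau_l\,dN=n\alpha_l$. For fixed $L$, the window $I_i=\{|y-\mathbf x_i'\boldsymbol\beta_l|\le L\}$ lies in $R_i$ by (2). On it, $\tau_l=\{1+o(1)\}q^l$ by (A.4). Integration by parts with (A.5) gives

$$\int_{I_i}\tau_l\,dN_i=n\alpha_l\Big\{\pi_i\int_{I_i}g_{li}+o_p(1)\Big\}.$$

For large $L$, the windows thus carry all but an arbitrarily small fraction of the mass of $\tau_l\,dN$. The remaining mass lies in $[-2T,2T]$. Consequently, the derivative of the log-likelihood with respect to $\log s_l$ is $o_p(n\alpha_lT^2)$.

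In cell $i$, we have $\dot\ell(y;\vartheta^0)=\frac12y^2\mathbf e_{k_\pm(i)}+O(1+|y|)$, where $\pm$ is the sign of $y$. The derivative of the score is $O(1+y^4)$ near $\vartheta^0$. Therefore

$$\int\tau_l\,\dot\ell(\tilde\vartheta)\,dN=\tfrac12n\alpha_l\Big\{\sum_i\pi_i(\mathbf x_i'\boldsymbol\beta_l)^2\mathbf e_{k(i,l)}+o_p(T^2)\Big\}, \tag{C.1}$$

where $k(i,l)=k_\pm(i)$ according to the sign of $\mathbf x_i'\boldsymbol\beta_l$.

Move $\tilde\vartheta$ by a small amount $\epsilon$ in any direction. To restore the constraint, clip each $\log s_l$ to the interval

$$\big[\log c+\max_k\log\sigma_k,\ \ \min_k\log\sigma_k-\log c\big],$$

where $k$ runs over the central components. Clipping moves $\log s_l$ by $O(\epsilon)$ and does not increase the differences among the $\log s_l$. Maximality of the fit therefore implies

$$\int\Big(1-\sum_l\tau_l\Big)\dot\ell(\tilde\vartheta)\,dN=o_p(nAT^2).$$

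Since $\int\dot\ell(\hat\vartheta)\,dN=0$, the uniform law of large numbers also gives

$$\int\dot\ell(\tilde\vartheta)\,dN=-n\{\mathcal I+o_p(1)\}(\tilde\vartheta-\hat\vartheta).$$

Combining these two relations with (C.1), we obtain

$$\Psi(\tilde\vartheta)-\Psi(\hat\vartheta)=-\sum_l\alpha_l\sum_i\pi_iJ_{k(i,l)}(\mathbf x_i'\boldsymbol\beta_l)^2+o_p(AT^2).$$

For the overclustered fit, the first and third terms of (1) sum to $n\{\Psi(\tilde\vartheta)+2\lambda\sum_l\alpha_l\log(1/\alpha_l)+O(A)\}$. For $\xi^0$, they sum to $n\Psi(\hat\vartheta)$. The second term is $n+O(1)$ in both models, because every $\hat n_k$ diverges. Hence

$$\mathrm{MRC}_\lambda(\xi)-\mathrm{MRC}_\lambda(\xi^0)=\sum_ln\alpha_l\Big\{2\lambda\log\frac1{\alpha_l}-\sum_i\pi_iJ_{k(i,l)}(\mathbf x_i'\boldsymbol\beta_l)^2\Big\}+o_p(nAT^2). \tag{C.2}$$

Because $nA\ge n^{c^2/4-o(1)}$, the remainder absorbs any added term of order $O_p(n^\delta)$ with $\delta<c^2/4$.

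Put $\Lambda_l=\gamma_l^2U_l^2/(2+\gamma_lU_l^2)$. By (2), $\log(1/\alpha_l)\asymp T^2$ and

$$\frac{\max_i(\mathbf x_i'\boldsymbol\beta_l)^2}{2\log(1/\alpha_l)}=\Lambda_l+o(1)\le\lambda_c+o(1).$$

If $\lambda>\lambda_c\max_kJ_k$, then each expression in braces in (C.2) is at least $\eta T^2$. This proves (b).

For $\xi^1$, the surplus mean is the same in every cell, so (C.2) equals

$$2n\alpha_l\log(1/\alpha_l)\,\{\lambda-J_\pm\Lambda_l+o_p(1)\},$$

where $\pm$ is the sign of that mean. By the proposition, $\Lambda_l$ and this sign converge jointly to $\Lambda$ and an independent fair sign. Neither $J_+\Lambda$ nor $J_-\Lambda$ has an atom at $\lambda>0$, and (a) follows. ∎
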